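\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\dm}{^{\diamond}}
\newcommand{\Ex}{\mathbb E}

\title{Roots of Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The power scheme of bilateral random projections (BRP) approximates $(XX^T)^qX$ and then takes a $(2q+1)$-th root. We determine what the root costs in the spectral norm. With $\ell$ projections it loses a factor of at most $2\cos\frac{\pi}{2\ell+3}$, and this is sharp as $q\to\infty$. For Gaussian projections the worst-case average loss stays, in the limit, at or above the golden ratio, so the published bounds for the scheme are false. We then remove the loss. For every continuous operator monotone $f$ with $f(0)=0$ we construct a damped function $f_\delta$ such that $\|A-B\|\leq\delta$ implies $\|f(A)-f_\delta(B)\|\leq f(\delta)$ for all rectangular $A$ and $B$, where functions act on singular values. The bound is optimal. It extends Ando's inequality in the spectral norm, and the spectral guarantee of funNystr\"om, from positive semidefinite matrices to all matrices.
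\end{abstract}

\section{Introduction}

\noindent Several low-rank methods approximate one matrix and then apply a function to the singular values of the result. Two examples are the power scheme of bilateral random projections (BRP), due to Zhou and Tao \cite{BRP} and used in GoDec \cite{GoDec}, and the funNystr\"om method \cite{PK}. The first takes a root of an approximation of $(XX^T)^qX$. The second applies an operator monotone function to an approximation of a positive semidefinite (psd) matrix.

In this paper we ask how much accuracy this last step loses, and whether the loss can be avoided. Throughout, $\|\cdot\|$ is the spectral norm and $\lambda_1\geq\lambda_2\geq\cdots$ are singular values. For a real matrix with SVD $A=\sum_i\lambda_iu_iv_i^T$, the generalized matrix function \cite{ABF} is
\[
f\dm(A)=\sum_{\lambda_i>0}f(\lambda_i)u_iv_i^T .
\]
Let $\mathcal F$ be the class of continuous operator monotone functions on $[0,\infty)$ with $f(0)=0$. It contains $x^\alpha$ for $0<\alpha\leq1$, $\log(1+x)$ and $x/(x+c)$. Its members are nondecreasing, concave, and smooth on $(0,\infty)$.

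For psd matrices nothing is lost. Ando's inequality (\cite{Ando}, \cite[Theorem X.1.1]{Bhatia}) states that
\begin{equation}\label{E:ando}
\|f\dm(A)-f\dm(B)\|\leq f(\|A-B\|)
\end{equation}
for $A,B\succeq0$ and $f\in\mathcal F$. Persson, Meyer and Musco \cite[Theorem 2.7]{PMM} deduce that a $(1+\varepsilon)$-optimal psd approximation of $A$ gives a $(1+\varepsilon)$-optimal approximation of $f(A)$. Recent work on the Frobenius norm \cite{CS} and the survey \cite[Section 4.6]{EKN} also assume psd matrices. For general matrices there are Lipschitz bounds in the Frobenius norm \cite{ACP} and H\"older bounds for powers \cite{AP,Ricard}. A H\"older bound for $x^\alpha$ has a constant of at least $2^{1-\alpha}$, as $A=1$, $B=-1$ shows, so it cannot preserve a factor $1+\varepsilon$. The analysis in \cite{BRP} relies on (\ref{E:ando}) in an intermediate case, where $B=AP$ for an orthogonal projector $P$.

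We show that (\ref{E:ando}) fails in this case for every nonlinear $f\in\mathcal F$. For projectors of rank $\ell$, the best constant valid on all of $\mathcal F$ is
\[
c_\ell=2\cos\frac{\pi}{2\ell+3},
\]
and high roots approach it. Its first value is the golden ratio $\varphi=c_1$. A loss of $\varphi$ also occurs with high probability for Gaussian projections, which disproves Theorems 2 and 4 of \cite{BRP}.

Our main result is that one number suffices to remove the loss. Given any bound $\delta\geq\|A-B\|$, an explicit damping of $f$ has error at most $f(\delta)$. It needs no symmetry, positivity, projection structure or spectral gap, and it does not increase the rank. To our knowledge, no bound with constant one was known in this generality.

\section{Damped roots of low-rank approximations}

We recall the power scheme, define the damped function, and give a closed form that is nearly as accurate.

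\subsection{The power scheme of BRP}

Let $X$ be $m\times n$ with $m\geq n$. Let $q\geq1$, $k=2q+1$ and $\tilde X=(XX^T)^qX$. Let $r$ be the target rank and $\ell=r+p$ the number of projections. From an $n\times\ell$ matrix $A_1$, the scheme of \cite{BRP} forms $A_2=\tilde XA_1$, $Y_2=\tilde X^TA_2$ and $Y_1=\tilde XY_2$. Since $A_2^TY_1=Y_2^TY_2$, its approximation of $\tilde X$ is
\begin{equation}\label{E:brp}
\tilde L=Y_1\left(A_2^TY_1\right)^{\dagger}Y_2^T=\tilde XP,
\end{equation}
where $P$ is the orthogonal projector onto ${\rm range}(\tilde X^T\tilde XA_1)$. With $f(x)=x^{1/k}$ we have $X=f\dm(\tilde X)$, and the output is the \emph{undamped root}
\begin{equation}\label{E:root}
L=f\dm(\tilde L).
\end{equation}

The proof in \cite{BRP} invokes \cite[Proposition 8.6]{HMT}, which gives $\|X-XP\|\leq\|\tilde X-\tilde L\|^{1/k}$. But $L\neq XP$ in general. When $\tilde L$ is a projection and products with $X$ are available, one can simply return $XP$. The construction below needs neither condition. This matters for matrix functions, where one is given $A$ and has no access to $f\dm(A)$.

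\subsection{Damping modification}

Every $f\in\mathcal F$ has a L\"owner representation $f(x)=\beta x+\int_{(0,\infty)}\frac{x}{x+c}\,d\mu(c)$ with $\beta\geq0$ and a positive measure $\mu$ \cite[Section V.4]{Bhatia}. Put $\psi_t(x)=x/(x^2+t)$. The identity $\frac{x}{x+c}=\frac2\pi\int_0^\infty\psi_{s^2}(x)\frac{s^2}{s^2+c^2}\,ds$ gives
\begin{equation}\label{E:rep}
f(x)=\beta x+\int_0^\infty\psi_{s^2}(x)\,w(s)\,ds,\qquad
w(s)=\frac2\pi\int\frac{s^2}{s^2+c^2}\,d\mu(c).
\end{equation}
The weight $w(s)=\frac2\pi{\rm Re}\,f({\rm i}s)$ is nonnegative and nondecreasing. For $s>\delta>0$ let
\[
v(s)=w(s)-w(\delta^2/s)\geq0,\qquad
\tau(s,\delta)=\frac{(s^2+\delta^2)^2}{s^2-\delta^2}.
\]
The \emph{damped function} at level $\delta$ is
\begin{equation}\label{E:damped}
f_\delta(x)=\beta x+\int_\delta^\infty\frac{x}{x^2+\tau(s,\delta)}\,v(s)\,ds ,
\end{equation}
and we set $f_0=f$. Since $\tau(s,\delta)\geq s^2$, we have $0\leq f_\delta\leq f$.

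For powers, we use
\begin{equation}\label{E:power}
x^a=\frac2\pi\cos\frac{\pi a}{2}\int_0^\infty\psi_{s^2}(x)\,s^a\,ds\qquad(x>0,\ |a|<1).
\end{equation}
Thus $f(x)=x^{1/k}$ has $\beta=0$ and $w(s)=\frac2\pi\cos(\frac{\pi}{2k})s^{1/k}$. The \emph{damped root} is
\begin{equation}\label{E:droot}
L_\delta=f_\delta\dm(\tilde L).
\end{equation}
It uses the same $\ell\times\ell$ SVD as (\ref{E:root}), with $\ell$ scalar integrals in place of $\ell$ scalar roots.

\subsection{Damping with closed form}

The integrals can be avoided at a small cost. Let $\bar L_\delta$ be obtained from $L$ by replacing each nonzero singular value $\lambda$ with
\begin{equation}\label{E:closed}
\max\left\{\lambda-\delta^{2/k}/\lambda,\ 0\right\}.
\end{equation}
This rule has the form of the positive-part Efron--Morris estimator \cite{EM}. Here it arises as the limit of (\ref{E:droot}) for large $q$.

\section{Approximation error bounds}

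We begin with the general inequality and its consequences for the power scheme, and then turn to the undamped root. All proofs are in Section \ref{S:proof}.

\begin{theorem}\label{T:main}
{\rm\textbf{(Deterministic error bound)}} Let $f\in\mathcal F$, and let $A$ and $B$ be matrices of the same size with $\|A-B\|\leq\delta$. Then
\begin{equation}\label{E:main}
\left\|f\dm(A)-f_\delta\dm(B)\right\|\leq f(\delta).
\end{equation}
If also ${\rm rank}(B)\leq r$ and $\delta\leq(1+\varepsilon)\lambda_{r+1}(A)$ with $\varepsilon\geq0$, then $f_\delta\dm(B)$ has rank at most $r$ and
\[
\left\|f\dm(A)-f_\delta\dm(B)\right\|\leq(1+\varepsilon)\,\lambda_{r+1}\left(f\dm(A)\right).
\]
No function of $B$ and $\delta$ achieves a smaller worst-case error than (\ref{E:main}).
\end{theorem}

So one approximation of $A$ serves all of $\mathcal F$. For example, with constant success probability, block Krylov iteration \cite{MM} finds $B$ and the Lanczos method \cite{KW} finds $\delta$ from $O(r\varepsilon^{-1/2}\log n)$ products with $A$ and $A^T$. These give a $(1+\varepsilon)$-optimal rank-$r$ approximation of every $f\dm(A)$.

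Concavity of $f$ would not be enough, whatever damping is used. For $f(x)=\min\{x,1\}$, a bound like (\ref{E:main}) at $B=(A+A')/2$ would give $\|f\dm(A)-f\dm(A')\|\leq\|A-A'\|$. For small symmetric $H$ we have $f\dm(I+H)=I+(H-|H|)/2$, and $H\mapsto|H|$ is not Lipschitz uniformly in the dimension \cite{Kato}.

\begin{theorem}\label{T:power}
{\rm\textbf{(Deterministic error bound, damped root)}} Let $\tilde L$ be any matrix with $\|\tilde X-\tilde L\|\leq\delta$. Then
\[
\|X-L_\delta\|\leq\delta^{1/k},\qquad
\|X-\bar L_\delta\|\leq\left(1+\frac{4}{\pi k}\right)\delta^{1/k}\leq(4\delta)^{1/k}.
\]
\end{theorem}

With $\delta=\|\tilde X-\tilde L\|$, the first bound is exactly the inequality that \cite{BRP} requires of $L$. It also covers truncated approximations, and the oblique ones obtained from independent left and right projections.

The level $\delta$ need not be known in advance. It can be estimated from $\ell$ more random projections, computed in the same passes as $\tilde XA_1$.

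\begin{theorem}\label{T:average}
{\rm\textbf{(Average error bound, damped root)}} Let $r,p\geq2$ and $\ell=r+p\leq n$. Let $A_1$ and $G$ be independent $n\times\ell$ standard Gaussian matrices, let $\tilde L$ be given by (\ref{E:brp}), and put $\delta=\|\tilde XG-\tilde LG\|/\sqrt\ell$. Then, with $\lambda_i=\lambda_i(X)$,
\[
\Ex\|X-L_\delta\|\leq\left(1+\frac2k\right)
\left[\left(1+\sqrt{\frac{r}{p-1}}\right)\lambda_{r+1}^k
+\frac{4\sqrt{\ell}}{p}\sqrt{\sum_{i>r}\lambda_i^{2k}}\right]^{1/k}.
\]
\end{theorem}

For fixed $n$, the ratio of this bound to $\lambda_{r+1}$ tends to $1$ as $q\to\infty$, uniformly in $X$.

Some knowledge of $\delta$ is necessary. A rule that sees only $B$ and has error at most $f(\|A-B\|)$ must return $f\dm(B)$, because $A=B$ is possible. The next theorem gives the worst case of that rule for projections.

\begin{theorem}\label{T:plain}
{\rm\textbf{(Deterministic error bound, undamped root)}} Let $\ell\geq1$.
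\begin{enumerate}
\item[(a)] For every $f\in\mathcal F$, every matrix $A$ and every orthogonal projector $P$ of rank at most $\ell$,
\[
\|f\dm(A)-f\dm(AP)\|\leq c_\ell\,f(\|A-AP\|).
\]
In particular, (\ref{E:brp}) and (\ref{E:root}) satisfy $\|X-L\|\leq c_\ell\|\tilde X-\tilde L\|^{1/k}$.
\item[(b)] For every $c<c_\ell$ there are $\tilde X\succ0$ of order $2\ell+1$ and $A_1$ such that $\|\tilde X-\tilde L\|=\lambda_{\ell+1}(\tilde X)=1$, while $X=\tilde X^{1/k}$ satisfies $\|X-L\|>c$ for all large $q$.
\item[(c)] If $f\in\mathcal F$ is not linear, then (a) is false with $1$ in place of $c_\ell$.
\end{enumerate}
\end{theorem}

Thus the root of a best rank-$\ell$ approximation can lose almost the full factor $c_\ell$. The matrix $A_1$ in (b) is chosen adversarially. In high dimension, a typical Gaussian $A_1$ can lose the factor $\varphi=1.618\ldots$

\begin{theorem}\label{T:golden}
{\rm\textbf{(Average error bound, undamped root)}} Fix $1\leq r\leq\ell$ and let $n\geq2\ell$. For standard Gaussian $A_1$, define
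\[
R(q,n)=\sup_X\frac{\Ex\|X-L\|}{\lambda_{r+1}(X)},
\]
where $X$ ranges over $n\times n$ matrices of rank greater than $r$. There are numbers $\varepsilon_n\to0$, independent of $q$, such that
\[
R(q,n)\geq\varphi-\varepsilon_n-\frac{2\ln n}{5k},\qquad
\limsup_{q\to\infty}R(q,n)\leq c_\ell .
\]
The lower bound also holds if $L$ is truncated to rank $r$.
\end{theorem}

For $\ell=1$ the two bounds meet at the golden ratio as $q\to\infty$ and then $n\to\infty$. In the proof of the lower bound, $\tilde X$ does not depend on $q$. The bounds in Theorems 2 and 4 of \cite{BRP} are $k$-th roots of quantities that depend only on $\tilde X$, $A_1$, $r$ and $p$, so they tend to $1$ on this example. The error exceeds $1.6$, on average and with high probability, when $n$ and then $q$ are large. Hence both theorems fail for every fixed amount of oversampling.

\section{Proofs of error bounds}\label{S:proof}

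\subsection{Proof of Theorem \ref{T:main}}

We split $f$ into a bounded part and a smooth part, as is usual for operator H\"older estimates \cite{AP}. To lose no constant, we arrange that both parts have the same extremal pair $A=\delta$, $B=0$. The first lemma treats the smooth part. It encloses a resolvent in a matrix ball, in the manner of Weyl's discs.

\begin{lemma}\label{L:disc}
If $\|A-B\|\leq\delta<s$ and $\tau=\tau(s,\delta)$, then
\[
\left\|\psi_{s^2}\dm(A)-\psi_\tau\dm(B)\right\|\leq\frac{\delta}{s^2+\delta^2}=\psi_{s^2}(\delta).
\]
\end{lemma}

\begin{proof}
The dilation $A\mapsto\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$ is linear and preserves the norm. For an odd function $\psi$, it maps $\psi\dm(A)$ to the ordinary matrix function $\psi$ of the dilation of $A$. We may therefore assume that $A$ and $B$ are symmetric. Put
\[
y=\frac{2s\delta^2}{s^2-\delta^2},\qquad
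\gamma=\sqrt{y^2+\delta^2}=\frac{\delta(s^2+\delta^2)}{s^2-\delta^2}.
\]
Then $(s+y)^2-\gamma^2=\tau$ and $\gamma/\tau=\delta/(s^2+\delta^2)$. Let
\[
Z=(A-{\rm i}sI)^{-1},\quad M=B-{\rm i}(s+y)I,\quad H=M^*M-\gamma^2I=B^2+\tau I .
\]
We have $I-MZ=(A-B+{\rm i}yI)Z$, and $\|A-B+{\rm i}yI\|\leq\gamma$ because $A-B$ is symmetric. Hence $(I-MZ)^*(I-MZ)\preceq\gamma^2Z^*Z$, that is,
\[
Z^*HZ-MZ-Z^*M^*+I\preceq0 .
\]
Put $C=H^{-1}M^*$ and complete the square. Since $M$, $M^*$ and $H$ commute,
\[
(Z-C)^*H(Z-C)\preceq MH^{-1}M^*-I=\gamma^2H^{-1}.
\]
As $H\succeq\tau I$, this gives $\|Z-C\|\leq\gamma/\tau$. The Hermitian part of $Z-C$ is $A(A^2+s^2I)^{-1}-B(B^2+\tau I)^{-1}$, and its norm is no larger.
\end{proof}

For $\delta>0$, formula (\ref{E:rep}) gives $f=\rho+g$, where
\begin{align*}
\rho(x)&=\int_0^\infty\psi_{s^2}(x)\,w\left(\min\{s,\delta^2/s\}\right)ds,\\
g(x)&=\beta x+\int_\delta^\infty\psi_{s^2}(x)\,v(s)\,ds .
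\end{align*}

\begin{lemma}\label{L:split}
For all $x\geq0$ we have $0\leq\rho(x)\leq\rho(\delta)$. If $\|A-B\|\leq\delta$, then $\|g\dm(A)-f_\delta\dm(B)\|\leq g(\delta)$.
\end{lemma}

\begin{proof}
Since $w$ is nondecreasing, each nonempty superlevel set of the function $s\mapsto w(\min\{s,\delta^2/s\})$ is either $(0,\infty)$ or an interval with endpoints $a$ and $\delta^2/a$, where $0<a\leq\delta$. For $x>0$, the integral of $\psi_{s^2}(x)$ over that set is $\pi/2$ in the first case and
\[
\arctan\frac{(\delta^2/a-a)\,x}{x^2+\delta^2}
\]
in the second. Both are maximal at $x=\delta$. Integrating over the level proves the first claim. For the second, Lemma \ref{L:disc} and $v\geq0$ give
\[
\|g\dm(A)-f_\delta\dm(B)\|\leq\beta\delta+\int_\delta^\infty\psi_{s^2}(\delta)\,v(s)\,ds=g(\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The case $\delta=0$ is trivial. For $\delta>0$, Lemma \ref{L:split} gives
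\[
\|f\dm(A)-f_\delta\dm(B)\|\leq\|\rho\dm(A)\|+\|g\dm(A)-f_\delta\dm(B)\|\leq\rho(\delta)+g(\delta)=f(\delta).
\]
By definition, ${\rm rank}\,f_\delta\dm(B)\leq{\rm rank}\,B$. Since $f$ is nondecreasing and concave with $f(0)=0$, the assumption $\delta\leq(1+\varepsilon)\lambda_{r+1}(A)$ implies
\[
f(\delta)\leq(1+\varepsilon)f(\lambda_{r+1}(A))=(1+\varepsilon)\lambda_{r+1}(f\dm(A)).
\]
Finally, $B=0$ is consistent with both $A=\pm\delta e_1e_1^T$. The two values of $f\dm(A)$ are at distance $2f(\delta)$, so any output has error at least $f(\delta)$ for one of them.
\end{proof}

\subsection{Proof of Theorem \ref{T:power}}

Here and in the next subsection, $\alpha=1/k$ and $f(x)=x^\alpha$. The product formula for the cosine gives $\cos(\pi\alpha/2)\leq1-\alpha^2$, so
\begin{equation}\label{E:lip}
\int_\delta^\infty\frac{v(s)}{s^2}\,ds
=\frac2\pi\cos\frac{\pi\alpha}2\cdot\frac{2\alpha}{1-\alpha^2}\,\delta^{\alpha-1}
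\leq\frac{4\alpha}{\pi}\,\delta^{\alpha-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:power}]
The first bound is Theorem \ref{T:main} with $A=\tilde X$ and $B=\tilde L$. For the second, the case $\delta=0$ is trivial, and otherwise we rescale so that $\delta=1$. Then $\bar L_1=h\dm(\tilde L)$ with $h(x)=\max\{x^\alpha-x^{-\alpha},0\}$.

Subtract the cases $a=\pm\alpha$ of (\ref{E:power}) and substitute $s\to1/s$ on $(0,1)$. The result is $x^\alpha-x^{-\alpha}=g(x)-g(1/x)$. Since $g$ increases on $[0,1]$,
\[
g(x)-h(x)=g\left(\min\{x,1/x\}\right)\in[0,g(1)].
\]
Also $g(x)-f_1(x)\in[0,g(1)]$, by $\tau\geq s^2$ and Lemma \ref{L:split} with $A=B=x$. Hence $|h-f_1|\leq g(1)$, and $g(1)\leq4\alpha/\pi$ by (\ref{E:lip}). Thus $\|\bar L_1-L_1\|\leq4/(\pi k)$. The triangle inequality and ${\rm e}^{4/\pi}<4$ finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T:average}}

We need two results of Halko, Martinsson and Tropp.

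\begin{proposition}[{\cite[Proposition 10.1]{HMT}}]\label{P:gauss}
For a fixed matrix $E$ and a standard Gaussian $G$ with $\ell$ columns, $\Ex\|EG\|\leq\sqrt\ell\,\|E\|+\|E\|_F$.
\end{proposition}

\begin{proposition}[{\cite[Theorems 10.5 and 10.6]{HMT}}]\label{P:hmt}
Let $r,p\geq2$ and $\ell=r+p\leq n$. Let $P_0$ be the orthogonal projector onto ${\rm range}(\tilde XA_1)$, with $A_1$ standard Gaussian, and let $S=(\sum_{i>r}\lambda_i(\tilde X)^2)^{1/2}$. Then
\begin{align*}
\Ex\|(I-P_0)\tilde X\|_F&\leq\sqrt{1+\frac r{p-1}}\;S,\\
\Ex\|(I-P_0)\tilde X\|&\leq\left(1+\sqrt{\frac r{p-1}}\right)\lambda_{r+1}(\tilde X)+\frac{{\rm e}\sqrt\ell}{p}\,S .
\end{align*}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:average}]
Let $E=\tilde X-\tilde L$ and $\Phi=\|E\|+\|E\|_F/\sqrt\ell$, and condition on $A_1$. If $E=0$, then $L_\delta=X$. Otherwise $\delta>0$ almost surely, but $\delta$ may be smaller than $\|E\|$. To allow for this, put
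\[
A'=\tilde L+\min\{1,\delta/\|E\|\}\,E,
\]
so that $\|A'-\tilde L\|\leq\delta$ and $\|\tilde X-A'\|\leq\|E\|$. The resolvent identity, applied to the dilations, gives $\|\psi_{s^2}\dm(\tilde X)-\psi_{s^2}\dm(A')\|\leq\|E\|/s^2$. By Lemma \ref{L:split} and (\ref{E:lip}),
\begin{align*}
\|X-L_\delta\|&\leq\|\rho\dm(\tilde X)\|+\|g\dm(A')-f_\delta\dm(\tilde L)\|+\|g\dm(\tilde X)-g\dm(A')\|\\
&\leq\delta^\alpha+\frac{4\alpha}\pi\,\delta^{\alpha-1}\|E\| .
\end{align*}
Proposition \ref{P:gauss} and Jensen's inequality give $\Ex_G\,\delta^\alpha\leq\Phi^\alpha$. If $u$ is a leading left singular vector of $E$, then $\|EG\|^2\geq\|u^TEG\|^2$, which is distributed as $\|E\|^2\chi^2_\ell$. Since $\ell\geq4$,
\[
\Ex_G\,\delta^{-2}\leq\frac{\ell}{\ell-2}\|E\|^{-2}\leq2\|E\|^{-2},
\]
and Jensen's inequality gives $\Ex_G\,\delta^{\alpha-1}\leq\sqrt2\,\|E\|^{\alpha-1}$. As $4\sqrt2/\pi<2$, averaging over $A_1$ yields
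\[
\Ex\|X-L_\delta\|\leq(1+2\alpha)\,(\Ex\Phi)^\alpha .
\]

The rows of $P_0\tilde X$ lie in the range of $P$, so
\begin{equation}\label{E:compare}
E=(I-P_0)\tilde X(I-P).
\end{equation}
Hence Proposition \ref{P:hmt} bounds both $\Ex\|E\|$ and $\Ex\|E\|_F$. For $r,p\geq2$ we have $\frac1\ell\left(1+\frac r{p-1}\right)\leq\frac1{p-1}\leq\frac{\ell}{p^2}$. The coefficient of $S$ in the bound for $\Ex\Phi$ is therefore at most $({\rm e}+1)\sqrt\ell/p\leq4\sqrt\ell/p$.
\end{proof}

\subsection{Proof of Theorem \ref{T:plain}}

The constant $c_\ell$ comes from the next lemma. Its extremal matrix is a Jordan block, as in the bound of Haagerup and de la Harpe \cite{HH} for the numerical radius of a nilpotent contraction.

\begin{lemma}\label{L:jordan}
Let $T$ be a real square matrix with $\|T\|\leq1$, rank at most $\ell$, and all eigenvalues in $[0,1]$. Then $\|I-T\|\leq c_\ell$.
\end{lemma}

\begin{proof}
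Let $\theta=\pi/(2\ell+3)$ and $c=2\cos\theta$. For $0\leq j\leq\ell$ put
\[
t_j=\frac{\sin((2j+4)\theta)}{\sin((2j+2)\theta)}=\cos2\theta+\sin2\theta\,\cot((2j+2)\theta).
\]
These numbers strictly decrease and are positive for $j<\ell$. They satisfy
\[
t_0=c^2-2>0,\qquad t_{j+1}+1/t_j=c^2-2,\qquad t_\ell=-1 .
\]

After padding with zeros, $T$ has order $N>\ell$. Take an $\ell$-dimensional subspace that contains the range of $T$. It is invariant, and $T$ has real eigenvalues on it. So there is an orthonormal basis of $\mathbb R^N$ in which $T$ is lower triangular and its first $N-\ell$ rows vanish. Let $T_j$ be the leading principal submatrix of order $N-\ell+j$, which is a contraction. We prove by induction that, for all $x$,
\begin{equation}\label{E:induct}
c^2\|x\|^2-\|x-T_jx\|^2\geq(1+t_j)\left(\|x\|^2-\|T_jx\|^2\right).
\end{equation}
The case $j=\ell$ is the lemma. For $j=0$ equality holds, since $T_0=0$.

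Assume (\ref{E:induct}) for some $j<\ell$, and write $t=t_j$, $t'=t_{j+1}$ and $\Delta=\|x\|^2-\|T_jx\|^2$. The matrix $T_{j+1}$ maps $(x,\xi)$ to $(T_jx,\eta)$ with $\eta=a\xi+z$, where $a\in[0,1]$ and $z$ depends only on $x$. As $T_{j+1}$ is a contraction, $(a\xi+z)^2\leq\Delta+\xi^2$ for all real $\xi$. This forces $z^2\leq(1-a^2)\Delta$. Hence $z=bu$ with $b=\sqrt{1-a^2}$ and $u^2\leq\Delta$.

By the induction hypothesis, the left side minus the right side of (\ref{E:induct}) for $j+1$, at the vector $(x,\xi)$, is at least
\begin{align*}
&(1+t)\Delta+c^2\xi^2-(\xi-\eta)^2-(1+t')(\Delta+\xi^2-\eta^2)\\
&\qquad\geq(t-t')u^2+\xi^2/t+2\xi\eta+t'\eta^2 .
\end{align*}
With $\eta=a\xi+bu$, this is the quadratic form in $(\xi,u)$ with matrix
\[
\begin{bmatrix}1/t+2a+t'a^2&b(1+t'a)\\ b(1+t'a)&t-t'a^2\end{bmatrix}.
\]
Its last diagonal entry is positive, and its determinant is
\[
(t-t')\left(2a+(c^2-2)a^2\right)\geq0 .
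\]
So the form is nonnegative, and the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:plain}]
(a) Let $B=AP$ and $\delta=\|A-B\|$. We may assume $\delta>0$. Split $f=\rho+g$ as before.

For the smooth part, apply Lemma \ref{L:disc} twice, with center $(A+B)/2$ and radius $\delta/2$. For $s>\delta$ this gives
\[
\|\psi_{s^2}\dm(A)-\psi_{s^2}\dm(B)\|\leq\frac{\delta}{s^2+\delta^2/4}\leq\frac85\,\psi_{s^2}(\delta).
\]
Since $8/5<\varphi\leq c_\ell$, integration yields $\|g\dm(A)-g\dm(B)\|\leq c_\ell\,g(\delta)$.

For the bounded part we may assume $\rho(\delta)>0$. By Lemma \ref{L:split}, $Z_1=\rho\dm(A)/\rho(\delta)$ and $Z_2=\rho\dm(B)/\rho(\delta)$ are contractions. There is a function $h\geq0$ with $Z_1=h(AA^T)A$ and $Z_2=h(BB^T)B$. Because $AB^T=BB^T$,
\[
Z_1Z_2^T=h(AA^T)\cdot BB^Th(BB^T).
\]
This contraction is a product of two psd matrices, so its eigenvalues lie in $[0,1]$. Define
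\[
O=\begin{bmatrix}Z_1&(I-Z_1Z_1^T)^{1/2}\\(I-Z_1^TZ_1)^{1/2}&-Z_1^T\end{bmatrix},\qquad
Z=\begin{bmatrix}Z_2&0\\0&0\end{bmatrix}.
\]
The matrix $O$ is orthogonal. The contraction $T=OZ^T$ has rank at most $\ell$ and is block triangular with diagonal blocks $Z_1Z_2^T$ and $0$. By Lemma \ref{L:jordan},
\[
\|Z_1-Z_2\|\leq\|O-Z\|=\|I-T\|\leq c_\ell .
\]
Thus $\|\rho\dm(A)-\rho\dm(B)\|\leq c_\ell\,\rho(\delta)$. Adding the two parts proves (a).

(b) For $\eta>0$, orthonormalize the vectors $\eta e_j-e_{j+1}\in\mathbb R^{\ell+1}$ in the order $j=\ell,\ldots,1$. This gives $Q=[q_1,\ldots,q_\ell]$ with $Q_{ij}=0$ for $i<j$ and $Q_{jj}>0$. As $\eta\to0$, $q_j\to-e_{j+1}$. For $0<\epsilon<1$ let $D={\rm diag}(1,\epsilon,\ldots,\epsilon^\ell)$, and let $U$ be the polar factor of $DQ$, which has orthonormal columns.

We claim that $U\to U_0=[e_1,\ldots,e_\ell]$ as $\epsilon\to0$ with $\eta$ fixed. Write $DQ=H\,{\rm diag}(d_j)$ with $d_j=\epsilon^{j-1}Q_{jj}$, so that $H\to U_0$. Let $M=U^TH$. Then $H=UM$ and $M^TM=H^TH\to I$. The matrix $M\,{\rm diag}(d_j)=U^TDQ$ is symmetric positive definite. Hence $M_{jj}>0$, and $M_{ij}=M_{ji}d_i/d_j\to0$ for $i>j$. Every limit point of $M$ is thus orthogonal and triangular with nonnegative diagonal. So $M\to I$, which proves the claim.

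Letting $\epsilon\to0$ and then $\eta\to0$, we get $UQ^T\to-J$, where $J=\sum_{j\leq\ell}e_je_{j+1}^T$. The matrix $(I+J)(I+J)^T$ is tridiagonal, with diagonal $(2,\ldots,2,1)$ and off-diagonal entries $1$. For $\theta=\pi/(2\ell+3)$, it has the eigenvector $(\sin2j\theta)_{j=1}^{\ell+1}$ with eigenvalue $c_\ell^2$. We can therefore fix $\eta$ and $\epsilon$ so that $\|I-UQ^T\|>c$.

Take $\tilde X={\rm diag}(D,I_\ell)$ and $A_1=\tilde X^{-2}\left[\begin{smallmatrix}Q\\0\end{smallmatrix}\right]$. Then $\tilde L={\rm diag}(DQQ^T,0)$ and $\|\tilde X-\tilde L\|=\lambda_{\ell+1}(\tilde X)=1$. As $q\to\infty$, we have $X\to I$ and $L\to{\rm diag}(UQ^T,0)$. This proves (b).

(c) Let $h(x)=f(x)/x$, which is smooth and nonincreasing on $(0,\infty)$. For $b,x>0$ take $A=[\,b\ \ x\,]$ and $P=e_1e_1^T$, and put $y=\sqrt{b^2+x^2}$. The inequality with constant one reads
\[
b^2\left(h(b)-h(y)\right)^2+x^2h(y)^2\leq x^2h(x)^2 .
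\]
Suppose that it always holds. Rearranging, dividing by $b^2$ and letting $b\to0$ gives
\[
\left(h(0+)-h(x)\right)^2\leq-\frac x2\,(h^2)'(x).
\]
If $f$ is not linear, the left side is at least a positive constant for all large $x$. Dividing by $x$ and integrating gives $h(x)^2\to-\infty$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{T:golden}}

The upper bound uses one more known estimate.

\begin{proposition}[{\cite[Theorem 9.1]{HMT}}]\label{P:struct}
Write $A_1$ in the basis of right singular vectors of $\tilde X$. Let $\Omega_1$ consist of its first $\ell$ rows and $\Omega_2$ of the others. If $\Omega_1$ is invertible, then
\[
\|(I-P_0)\tilde X\|\leq\lambda_{\ell+1}(\tilde X)\,\Gamma,\qquad
\Gamma=\left(1+\|\Omega_2\Omega_1^{-1}\|^2\right)^{1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{T:golden}]
Theorem \ref{T:plain}(a), (\ref{E:compare}) and Proposition \ref{P:struct} give $R(q,n)\leq c_\ell\,\Ex\Gamma^{1/k}$. The matrices $\Omega_1$ and $\Omega_2$ are independent and standard Gaussian, so the law of $\Gamma$ depends only on $n$ and $\ell$. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|\zeta|$ with $\zeta$ standard normal. Hence $\Ex\Gamma^{1/3}<\infty$, and $\Ex\Gamma^{1/k}\to1$ by dominated convergence. This proves the upper bound.

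For the lower bound, take
\[
\epsilon=n^{-1/5},\qquad\tilde X={\rm diag}(I_\ell,\epsilon I_{n-\ell}),\qquad X=\tilde X^{1/k}.
\]
Let $\tilde L=U\Sigma V^T$ be a compact SVD, and let $W=UV^T$. The singular values of $\tilde X$, and the nonzero ones of $\tilde XP$, lie in $[\epsilon,1]$. So $\|X-I\|$ and $\|L-W\|$ are at most $1-\epsilon^{1/k}\leq\ln n/(5k)$, and
\begin{equation}\label{E:flat}
\|X-L\|\geq\|I-W\|-\frac{2\ln n}{5k}.
\end{equation}

We show that the row and column spaces of $L$ are almost orthogonal. They are the ranges of $\tilde X^2A_1$ and $\tilde X^3A_1$, so
\[
V=\begin{bmatrix}\Omega_1\\\epsilon^2\Omega_2\end{bmatrix}F,\qquad
U=\begin{bmatrix}\Omega_1\\\epsilon^3\Omega_2\end{bmatrix}F'
\]
for some square $F$ and $F'$. Each block of $V$ and $U$ has norm at most one. Hence $\|F\|\leq\epsilon^{-2}\|\Omega_2^\dagger\|$ and $\|F'\|\leq\|\Omega_1^{-1}\|$, and
\[
\kappa:=\|V^TU\|\leq\epsilon^{-2}\|\Omega_1\|\,\|\Omega_2^\dagger\|+\epsilon^3\|\Omega_2\|\,\|\Omega_1^{-1}\| .
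\]
By the law of large numbers, $\Omega_2^T\Omega_2/n\to I$. Both terms are therefore $O(n^{-1/10})$ in probability. Since $\kappa\leq1$, we get $\Ex\kappa\to0$.

Let $u$ and $v$ be the first columns of $U$ and $V$, and let $x=\varphi v-u$. From $Wv=u$ and $\varphi^2=\varphi+1$,
\[
(I-W)x=\varphi(v-\varphi u)+Wu .
\]
Here $\|v-\varphi u\|=\|x\|\geq\varphi-1=1/\varphi$ and $\|Wu\|\leq\kappa$. Thus $\|I-W\|\geq\varphi(1-\kappa)$. As $\lambda_{r+1}(X)\leq1$, inequality (\ref{E:flat}) gives the lower bound with $\varepsilon_n=\varphi\,\Ex\kappa$. Truncation only deletes columns of $U$ and $V$, which does not increase $\kappa$, so the same argument applies to it.
\end{proof}

\section{A Worked Example}

The loss is already visible for small $q$, in an example that can be evaluated by hand. Let $\tilde X={\rm diag}(1,10^{-2})$, and let $P$ project onto $(1,-10)^T$. With $t=10^{-1/k}$,
\[
X=\begin{bmatrix}1&0\\0&t^2\end{bmatrix},\qquad
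L=\frac t{101}\begin{bmatrix}10&-100\\-1&10\end{bmatrix}.
\]
The errors of the undamped root are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$q$&$1$&$2$&$5$&$10$&$\infty$\\\hline
$\|X-L\|$&$1.06$&$1.14$&$1.29$&$1.38$&$1.53$
\end{tabular}
\end{center}
The only nonzero singular value of $\tilde L$ is $0.1$, far below the error $\delta=\|\tilde X-\tilde L\|\approx0.995$. Its left and right singular vectors are nearly orthogonal, although $X$ is symmetric. The root raises this unreliable component almost to size $1$. By Theorem \ref{T:power}, the damped root has error at most $\delta^{1/k}<1$ for every $q$.

\section{Conclusion}

Applying an operator monotone function to the singular values of a rank-$\ell$ projection loses at most the factor $2\cos\frac\pi{2\ell+3}$ in the spectral norm, and the roots used by BRP approach this factor. Damping the function at the level of the approximation error restores the constant one, for every matrix and every approximation of it. For the undamped root with Gaussian projections, the limiting worst-case average loss is exactly the golden ratio when $\ell=1$. For $\ell\geq2$ we have shown that it lies between $\varphi$ and $c_\ell$, but we have not determined its value.

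\end{document}
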